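\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Algorithm}{Algorithm}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A short convergence proof for the two-step inertial Bregman alternating structure-adapted proximal gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Guo and Zhao showed that their two-step inertial Bregman alternating algorithm, applied to a Kurdyka--{\L}ojasiewicz (K{\L}) function, produces a sequence of finite length whose limit is a critical point. We give a short, self-contained proof of this theorem with no additional hypothesis. Each proximal step is assigned an interval of objective values. These intervals are disjoint, and near any cluster point the length of a step is bounded by the integral of one integrable function over its interval. The steps are therefore locally summable, and hence summable by compactness. The proof needs no uniformized K{\L} inequality, no induction confining the iterates to a neighborhood, and no recursion between consecutive proximal steps. It also covers, without a separate argument, a case that the original proof treats incorrectly.

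\medskip
\noindent{\bf Key words}: Nonconvex nonsmooth optimization; Inertial methods; Bregman distance; Kurdyka--{\L}ojasiewicz property; Finite length.

\section{Introduction}

This paper concerns the two-block problem
\begin{equation}\label{MP}
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m} L(x,y)=f(x)+Q(x,y)+g(y).
\end{equation}
The functions $f$ and $g$ are smooth, while the coupling term $Q$ may be nonsmooth and may take the value $+\infty$. None of the three needs to be convex.

Attouch et al.\ \cite{ABRS} used the K{\L} property to prove convergence of proximal alternating minimization for nonconvex problems with a smooth coupling term. Bolte et al.\ \cite{BST} did the same for PALM, in which that term is linearized. For \eqref{MP}, Nikolova and Tan \cite{NT} linearized $f$ and $g$ instead, which gives the alternating structure-adapted proximal gradient (ASAP) scheme
\begin{equation}\label{ASAP}
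\begin{cases}
x_{k+1}\in\argmin_x\{Q(x,y_k)+\langle\nabla f(x_k),x\rangle+\frac1{2\sigma}\|x-x_k\|^2\},\\
y_{k+1}\in\argmin_y\{Q(x_{k+1},y)+\langle\nabla g(y_k),y\rangle+\frac1{2\tau}\|y-y_k\|^2\}.
\end{cases}
\end{equation}

Inertia can be added without losing monotonicity by accepting an extrapolated point only when it does not raise the objective. Li et al.\ \cite{LZLV} analyzed this rule for the proximal gradient method, and Yang and Xu \cite{YX} applied it to \eqref{ASAP}. Guo and Zhao \cite{GZ} then allowed two inertial terms and Bregman distances. Their main result \cite[Theorem 3.1]{GZ} states that the iterates have finite length and converge to a critical point.

There are two standard ways to prove such a result. Attouch et al.\ \cite{ABS} show by induction that the iterates remain near one cluster point. Bolte et al.\ \cite{BST} study the whole cluster set and construct a single K{\L} inequality around it. Both arguments derive a recursion between consecutive steps and sum it. The second is the one followed in \cite{GZ}. It also underlies the abstract theorems of Ochs \cite{O}, Hien et al.\ \cite{HGP} and Bonettini et al.\ \cite{BOPR}, in which a general residual replaces the step length, and it remains in use in recent work \cite{T,Y}.

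Here we prove the theorem of Guo and Zhao by estimating each proximal step on its own. We sum only over the iterates that lie in a given neighborhood, and it does not matter how often the sequence leaves that neighborhood. This argument, Lemma \ref{lem:sum}, is the contribution of the paper.

Several earlier ideas enter the proof. Bounding a length by an integral over function values is the method of {\L}ojasiewicz and Kurdyka for gradient flows \cite{K}. The two cases in Lemma \ref{lem:sum} are a pointwise form of a distinction made by Merlet and Pierre \cite{MP} for the backward Euler scheme, according to whether a step halves the energy gap. The resulting square-root term also occurs in the rate estimates of \cite{FGP}. A finite cover is used in \cite[Lemma 6]{BST} to merge K{\L} inequalities, whereas we use one only to add convergent series. Finally, we absorb $f$ and $g$ into the Bregman kernels, as in Ahookhosh et al.\ \cite{ATP}. This shortens the derivation of the two basic estimates of \cite{GZ}, which we prove again as Lemmas \ref{lem:descent} and \ref{lem:subgrad}.

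Section \ref{sect2} fixes the definitions. Section \ref{sect3} contains the algorithm and the whole proof. Section \ref{sect4} gives an example in which the objective value becomes constant while the iterates keep moving.

\section{Preliminaries}\label{sect2}

All norms are Euclidean. In this section $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $\dom\Psi=\{z:\Psi(z)<+\infty\}$.

\subsection{Subdifferentials}

A vector $v$ is a Fr\'echet subgradient of $\Psi$ at $z\in\dom\Psi$ if $\Psi(u)\ge\Psi(z)+\langle v,u-z\rangle+o(\|u-z\|)$ as $u\to z$. The limiting subdifferential $\partial\Psi(z)$ consists of the limits of Fr\'echet subgradients taken at points $z_j\to z$ with $\Psi(z_j)\to\Psi(z)$. The point $z$ is \emph{critical} if $0\in\partial\Psi(z)$. Subdifferentials with respect to one block are written $\partial_x$ and $\partial_y$. We use three textbook facts.

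\begin{lemma}[{\cite[10.1, 8.8(c), 8.7]{RW}}]\label{lem:basic}
{\rm(i)} Every minimizer of $\Psi$ is critical.

{\rm(ii)} If $H$ is $C^1$, then $\partial(\Psi+H)=\partial\Psi+\nabla H$.

{\rm(iii)} If $z_j\to z\in\dom\Psi$, $\Psi(z_j)\to\Psi(z)$, $v_j\in\partial\Psi(z_j)$ and $v_j\to v$, then $v\in\partial\Psi(z)$.
\end{lemma}

\subsection{The Kurdyka--{\L}ojasiewicz property}

\begin{definition}[\cite{ABRS}]\label{def:KL}
We call $\Psi$ a \emph{K{\L} function} if each $\bar z\in\dom\Psi$ admits an open neighborhood $U$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with the following properties: $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
\begin{equation}\label{KL}
\varphi'(\Psi(z)-\Psi(\bar z))\,\dist(0,\partial\Psi(z))\ge1
\end{equation}
whenever $z\in U$ and $0<\Psi(z)-\Psi(\bar z)<\eta$.
\end{definition}

Since $\eta$ can always be decreased, we take it to be finite.

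\subsection{Bregman distance}

For any differentiable $\phi:\mathbb R^d\to\mathbb R$, convex or not, put
\[
D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle .
\]
This expression is linear in $\phi$. It is at least $\frac\theta2\|u-v\|^2$ if $\phi$ is $\theta$-strongly convex, and at most $\frac\ell2\|u-v\|^2$ if $\nabla\phi$ is $\ell$-Lipschitz (the descent lemma). Hence, for $\theta$-strongly convex $\phi$ and $\ell$-Lipschitz $\nabla H$,
\begin{equation}\label{breg}
D_{\phi-H}(u,v)\ge\frac{\theta-\ell}{2}\|u-v\|^2 .
\end{equation}

\section{Algorithm and convergence analysis}\label{sect3}

\begin{Assumption}\label{A1}
(i) $Q$ is proper and lower semicontinuous.

(ii) $f$ and $g$ are differentiable, and $\nabla f$, $\nabla g$ have Lipschitz constants $L_{\nabla f}$, $L_{\nabla g}$.

(iii) The kernels $\phi_1:\mathbb R^n\to\mathbb R$ and $\phi_2:\mathbb R^m\to\mathbb R$ are differentiable and strongly convex, with moduli $\theta_1>L_{\nabla f}$ and $\theta_2>L_{\nabla g}$. Their gradients have Lipschitz constants $\eta_1$, $\eta_2$.
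\end{Assumption}

\subsection{The algorithm}

Write $z_k=(x_k,y_k)$ and $\omega_k=(\hat x_k,\hat y_k)$.

\begin{Algorithm}[TiBASAP \cite{GZ}]\label{alg}
Fix $\alpha_{\max},\beta_{\max}\ge0$ with $\alpha_{\max}+\beta_{\max}<1$. Choose $z_{-1},z_0$ and put $\omega_0=z_0$. For $k=0,1,\dots$, perform the following steps.
\begin{enumerate}
\item Select
\begin{equation}\label{step}
\begin{cases}
x_{k+1}\in\argmin_x\{Q(x,\hat y_k)+\langle\nabla f(\hat x_k),x\rangle+D_{\phi_1}(x,\hat x_k)\},\\
y_{k+1}\in\argmin_y\{Q(x_{k+1},y)+\langle\nabla g(\hat y_k),y\rangle+D_{\phi_2}(y,\hat y_k)\}.
\end{cases}
\end{equation}
\item With any $\alpha_k\in[0,\alpha_{\max}]$ and $\beta_k\in[0,\beta_{\max}]$, form
\[
u_{k+1}=z_{k+1}+\alpha_k(z_{k+1}-z_k)+\beta_k(z_k-z_{k-1}).
\]
\item Put $\omega_{k+1}=u_{k+1}$ if $L(u_{k+1})\le L(z_{k+1})$, and $\omega_{k+1}=z_{k+1}$ otherwise.
\end{enumerate}
\end{Algorithm}

\begin{remark}
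As usual, a minimizer is understood to have finite value. Thus $z_k\in\dom L$ for $k\ge1$, although $z_0$ may lie outside $\dom L$. The parameters $\alpha_k,\beta_k$ may depend on the iterates, so the adaptive Algorithm 2 of \cite{GZ} is included.
\end{remark}

Set $F=\phi_1-f$ and $G=\phi_2-g$. We have $f(x)-D_f(x,\hat x_k)=f(\hat x_k)+\langle\nabla f(\hat x_k),x-\hat x_k\rangle$, and likewise for $g$. Up to additive constants in the objectives, \eqref{step} therefore reads
\begin{equation}\label{prox}
\begin{cases}
x_{k+1}\in\argmin_x\{L(x,\hat y_k)+D_F(x,\hat x_k)\},\\
y_{k+1}\in\argmin_y\{L(x_{k+1},y)+D_G(y,\hat y_k)\}.
\end{cases}
\end{equation}

\subsection{Convergence analysis}

Let $Y$ be the projection of $\dom Q$ onto $\mathbb R^m$.

\begin{Assumption}\label{A2}
(i) $L$ is coercive.

(ii) $\partial_xQ\times\partial_yQ\subset\partial Q$ at every point of $\dom Q$.

(iii) $Q(x,y)=q(x,y)+h(x)$, where $q$ and $h$ take values in $\mathbb R\cup\{+\infty\}$, $h$ is continuous on $\dom h$, $q$ is continuous on $\dom Q$, and $q(\cdot,y)$ is $C^1$ for each $y\in Y$. Every bounded product set $D_1\times D_2\subset\dom Q$ admits $\xi>0$ with
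\[
\|\nabla_xq(x,y)-\nabla_xq(x,y')\|\le\xi\|y-y'\|\qquad(x\in D_1,\ y,y'\in D_2).
\]
\end{Assumption}

\begin{remark}\label{rem:ass}
(i) These are the hypotheses of \cite{GZ}, except that there $L$ is also assumed bounded below, $\dom Q$ closed, and $q(\cdot,y)$ of class $C^1$ for every $y$.

(ii) Since $q(\cdot,y)$ is finite for $y\in Y$, the set $\dom L=\dom Q$ equals the product $\dom h\times Y$. The function $L$ is continuous on this set. By Lemma \ref{lem:basic}(ii), it also satisfies $\partial_xL\times\partial_yL\subset\partial L$ there.
\end{remark}

In the next three lemmas, Assumptions \ref{A1} and \ref{A2} are in force and $z_k,\omega_k$ come from Algorithm \ref{alg}. The length of the $k$th proximal step is
\[
r_k=\|z_k-\omega_{k-1}\| .
\]
The set $S=\{z:L(z)\le L(z_1)\}$ is compact, because $L$ is coercive and lower semicontinuous.

\begin{lemma}\label{lem:descent}
Let $\rho=\frac12\min\{\theta_1-L_{\nabla f},\theta_2-L_{\nabla g}\}>0$. Then
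\begin{equation}\label{descent}
L(z_{k+1})+\rho r_{k+1}^2\le L(\omega_k)\le L(z_k)\qquad(k\ge1).
\end{equation}
In particular, $z_k,\omega_k\in S$ for $k\ge1$.
\end{lemma}

\begin{proof}
Compare the minimizers in \eqref{prox} with $\hat x_k$ and $\hat y_k$. By \eqref{breg},
\[
L(z_{k+1})+\rho\|y_{k+1}-\hat y_k\|^2\le L(x_{k+1},\hat y_k)\le L(\omega_k)-\rho\|x_{k+1}-\hat x_k\|^2 .
\]
Step 3 of the algorithm gives $L(\omega_k)\le L(z_k)$.
\end{proof}

\begin{lemma}\label{lem:subgrad}
There is $b>0$ such that
\begin{equation}\label{subgrad}
\dist(0,\partial L(z_{k+1}))\le b\,r_{k+1}\qquad(k\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:basic}(i) and (ii), applied to \eqref{prox}, give
\begin{align*}
v&:=\nabla F(\hat x_k)-\nabla F(x_{k+1})\in\partial_xL(x_{k+1},\hat y_k),\\
w&:=\nabla G(\hat y_k)-\nabla G(y_{k+1})\in\partial_yL(z_{k+1}).
\end{align*}
Passing from $L(\cdot,\hat y_k)$ to $L(\cdot,y_{k+1})$ adds a $C^1$ function whose gradient at $x_{k+1}$ is
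\[
s:=\nabla_xq(x_{k+1},y_{k+1})-\nabla_xq(x_{k+1},\hat y_k).
\]
Hence $(v+s,w)\in\partial L(z_{k+1})$ by Remark \ref{rem:ass}(ii). Since $\dom Q$ is a product, Assumption \ref{A2}(iii) applies to the two projections $D_1,D_2$ of $S$. It gives $\|s\|\le\xi r_{k+1}$ with $\xi$ independent of $k$. So we may take $b=\xi+\eta_1+L_{\nabla f}+\eta_2+L_{\nabla g}$.
\end{proof}

The next lemma is the only place where the K{\L} property is used.

\begin{lemma}\label{lem:sum}
If $L$ is a K{\L} function, then $\sum_k r_k<\infty$.
\end{lemma}

\begin{proof}
As $S$ is compact and contains every $z_k$ with $k\ge1$, it suffices to find for each $\bar z\in S$ an open neighborhood $U$ such that
\begin{equation}\label{local}
\sum_{k:\ z_k\in U}r_k<\infty .
\end{equation}
If $\bar z$ is not a cluster point of $\{z_k\}$, some $U$ makes this a finite sum. So let $\bar z$ be a cluster point. By \eqref{descent} and the continuity of $L$ on $S$, the numbers $e_k=L(z_k)-L(\bar z)$ are nonincreasing and tend to $0$. Take $U,\eta,\varphi$ from Definition \ref{def:KL} at $\bar z$, and choose $N\ge1$ with $e_N<\eta$. By \eqref{descent}, the possibly empty intervals
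\[
J_k=(e_k,\ e_k+\rho r_k^2)\subset(e_k,e_{k-1})\qquad(k>N)
\]
are pairwise disjoint and lie in $(0,\eta)$.

Put $\psi(t)=b\,\varphi'(t/2)+\sqrt{2\rho/t}$. For $k>N$ with $z_k\in U$, we claim that
\begin{equation}\label{point}
1\le r_k\,\psi(t)\qquad\text{for all }t\in J_k .
\end{equation}
If $t\le2e_k$, then $0<e_k<\eta$, and \eqref{KL}, \eqref{subgrad} and concavity give $1\le br_k\varphi'(e_k)\le br_k\varphi'(t/2)$. If $t>2e_k$, then $t/2<t-e_k<\rho r_k^2$, so $1<r_k\sqrt{2\rho/t}$. This proves the claim.

Integrating \eqref{point} over $J_k$ gives $\rho r_k\le\int_{J_k}\psi$, an inequality that is trivial when $r_k=0$. The intervals are disjoint and $\psi>0$, so
\[
\rho\sum_{k>N:\ z_k\in U}r_k\le\int_0^\eta\psi(t)\,dt=2b\,\varphi(\eta/2)+2\sqrt{2\rho\eta}<\infty .
\]
Thus \eqref{local} holds.
\end{proof}

We can now prove \cite[Theorem 3.1]{GZ}.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $L$ be a K{\L} function. Then every sequence $\{z_k\}$ produced by Algorithm \ref{alg} has the following properties.

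{\rm(i)} $\sum_{k=0}^\infty\|z_{k+1}-z_k\|<\infty$.

{\rm(ii)} $z_k\to z^*$ for some $z^*$ with $0\in\partial L(z^*)$.
\end{theorem}

\begin{proof}
(i) Put $d_k=\|z_k-z_{k-1}\|$ and $T_K=\sum_{k=1}^Kd_k$. Whichever point step 3 selects,
\[
d_k\le r_k+\|\omega_{k-1}-z_{k-1}\|\le r_k+\alpha_{\max}d_{k-1}+\beta_{\max}d_{k-2}\qquad(k\ge3).
\]
Summation gives
\[
T_K\le d_1+d_2+\sum_{k\ge3}r_k+(\alpha_{\max}+\beta_{\max})\,T_K .
\]
Since $\alpha_{\max}+\beta_{\max}<1$, Lemma \ref{lem:sum} shows that $\{T_K\}$ is bounded.

(ii) By (i), $z_k$ converges to some $z^*\in S$, and $L(z_k)\to L(z^*)$ by continuity on $S$. Since $r_k\to0$, \eqref{subgrad} and Lemma \ref{lem:basic}(iii) give $0\in\partial L(z^*)$.
\end{proof}

\begin{remark}
The shortest alternative we know obtains Lemma \ref{lem:sum} from an abstract result such as \cite[Theorem 10]{O} or \cite[Theorem 5]{BOPR}. Those results allow more general error conditions. Even when specialized to \eqref{descent} and \eqref{subgrad}, however, their proofs have to
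\begin{enumerate}
\item[(a)] show that the cluster set is compact, that it attracts the sequence, and that $L$ is constant on it;
\item[(b)] cover that set by finitely many K{\L} neighborhoods and construct one function $\varphi$ valid within a fixed distance of it;
\item[(c)] set aside the degenerate case in which the limiting value is attained;
\item[(d)] derive $r_{k+1}^2\le C\,r_k\,(\varphi(e_k)-\varphi(e_{k+1}))$, linearize it by the arithmetic--geometric mean inequality, sum, and absorb the shifted sum.
\end{enumerate}
From (a) and (b), our proof retains only the value of $L$ at a cluster point and the existence of a finite subcover. The single inequality \eqref{point} replaces (c) and (d).
\end{remark}

\section{An example}\label{sect4}

The proof in \cite{GZ} handles case (c) by asserting that the sequence stops once $L(z_k)$ reaches its limit. In that case \eqref{descent} gives only $z_{k+1}=\omega_k$, and inertia can keep the iterates moving.

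To see this, let $n=m=1$, $f=g=0$, $\phi_1(t)=\phi_2(t)=t^2/2$ and
\[
Q(x,y)=\max\{|x|-2,0\}+|y| .
\]
All the hypotheses of \cite{GZ} hold. The K{\L} inequality holds with $\varphi(t)=t$, since every subgradient at a point where $L>0$ has norm at least $1$. Take $\alpha_k=1/2$, $\beta_k=0$ and $z_0=(3,0)$. Then $z_1=(2,0)$. By induction, every extrapolated point minimizes $L$, so it is accepted and is left unchanged by the next proximal step. This gives
\[
z_k=(1+2^{1-k},0),\qquad L(z_k)=0\qquad(k\ge1).
\]
The values are constant from the first step on, but no two iterates coincide. For the same reason, the finite termination asserted in \cite[Theorem 3.2(i)]{GZ} does not hold for the iterates. Theorem \ref{main} is unaffected, and the proof above includes this situation: the intervals $J_k$ are then empty.

\section{Conclusion}

We have proved the convergence theorem of Guo and Zhao from the pointwise K{\L} inequality and elementary subdifferential calculus. One integral over disjoint intervals of objective values bounds the proximal steps near each cluster point, and compactness makes their total length finite. The bound $\alpha_{\max}+\beta_{\max}<1$ is needed only in the last summation, which transfers finite length from the proximal steps to the iterates.

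\end{document}
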